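\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cost}{\mathbf{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\steer}{\texttt{Steer}}
\newcommand{\roadmap}{\texttt{Roadmap}}
\newcommand{\sketch}{\texttt{Sketch}}
\newcommand{\restore}{\texttt{Restore}}

\title{\Large\bf Asymptotic Optimality without Clearance or Transition Samplers\\ in Subanalytic Task and Motion Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees of asymptotic optimality (AO) in integrated task and motion planning rest on three assumptions. Near-optimal motions keep clear of obstacles, they meet the boundary of the valid space only at smooth or cone-like points, and a supplied sampler finds suitable transitions with positive probability. This work removes all three for problems with holonomic, compact subanalytic constraints and arc-length cost. The class includes semialgebraic and piecewise-analytic problems with contact and with continuous families of grasps and placements. The proposed planner accesses the constraints through nearest-point queries. It combines uniform sampling with two local descent routines, each of which is run to its limit and counted as one operation. Its plans are exactly feasible, and on every solvable instance their cost converges almost surely to the optimum. After $n$ iterations, for large $n$, the cost exceeds that of the best plan through $M$ orbits by at most $n^{-\alpha}$, except with probability $e^{-c\sqrt n}$. Here $\alpha,c>0$ depend on the instance and on $M$. The main tool is a \L ojasiewicz inequality in the space of paths, by which local descent turns every nearly feasible path into a feasible one close to it.
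\end{abstract}

\section{Motivation}

In integrated task and motion planning (TAMP), a robot chooses grasps and placements together with the motions between them. Contact is central to such tasks. A part slides in a slot of its own width, or an obstacle has to be moved to the one position that lets the robot through. The theory of asymptotically optimal (AO) planning, however, grew out of the analysis of paths that stay away from obstacles \cite{kf,fmt}.

Multi-modal roadmaps and trees \cite{hl,hn} and planners built on conditional samplers \cite{garrett} are probabilistically complete for robustly feasible problems. AO guarantees were given by Vega-Brown and Roy \cite{vbr} and by Schmitt et al.\ \cite{schmitt}. The starting point of the current work is the analysis of Shome, Nakhimovich and Bekris \cite{snb}. They showed that the connection radius of motion planning suffices for TAMP, and that transitions may lie at non-smooth boundary points that satisfy a cone condition. Their analysis needs clearance between transitions, a positive measure of near-optimal transitions, and a sampler that knows the manifold containing them. They name convergence rates as a subject for further study. Later AO planners keep assumptions of the same kind \cite{tmit,duong}. In particular, the recent analysis \cite{duong} allows stratified transition sets, but assumes both robustness and a sampler that covers the required strata.

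These assumptions can fail for quadratic constraints. Let a point robot $(x,y)\in[0,3]\times[-1,1]$ be confined by a mechanism with setting $p\in[-\frac12,\frac12]^2$ to the region
\begin{equation}\label{eq:example}
y^2\le (x-1)^2+p_2-p_1^2,\qquad y^2\le (x-2)^2-p_2-p_1^2 .
\end{equation}
The robot must travel from $(0,0)$ to $(3,0)$, and it can change $p$ only while standing at one of these points. The initial and final settings are $(\frac14,\frac14)$. Crossing $x=1$ requires $p_2\ge p_1^2$, and crossing $x=2$ requires $p_2\le-p_1^2$. So only $p=0$ works, and the robot must then pass through two points of zero clearance. The transition sets are flat squares, on which nothing marks the right setting. A planner that samples them uniformly fails with probability one.

The main result of this work, Theorem~\ref{thm:main}, is that one planner is AO on \emph{every} solvable problem with holonomic, compact subanalytic constraints and arc-length cost. It needs no clearance, cone condition, robust transitions or transition sampler. It is given neither a stratification nor a bound on the length of the task. Its error relative to the best plan through $M$ orbits decays polynomially in the number of iterations, with an exponent that depends on the instance and on $M$. Two features of the model matter. The planner uses nearest-point queries, which are stronger than collision checks. It also treats two local descent routines as primitives that return their limits.

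Several ingredients have precedents. Sampling by projection is standard on smooth constraint manifolds \cite{berenson,kingston}, and probabilistically complete planners have been designed for tight assemblies \cite{livnat}. Planning in an enlarged free space and then repairing the path is a known heuristic \cite{saha,bayazit}. The local planner below is projected gradient descent, and its termination follows the usual Kurdyka--\L ojasiewicz argument \cite{kurdyka,abs}. Deforming a path to lower the maximum of a function on it is the idea behind the mountain pass theorem \cite{ar}. The study of inner distances through quasi-convex pieces is due to Kurdyka, Orro and Parusi\'nski \cite{ko,kp}. The new steps are the repair theorem for paths together with their mode parameters (Theorem~\ref{thm:restore}), the control of cost under such a repair (Theorem~\ref{thm:stable}), the rate for roadmaps on singular sets (Theorem~\ref{thm:roadmap}), and the argument that combines them at a polynomial rate.

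\section{Integrated Task and Motion Planning}

This section sets up the model and then describes the planner.

\smallskip\noindent{\bf C-space abstraction:} A configuration $q\in\R^d$ describes the robot and all objects. Rotations may be represented by matrices. A path is a continuous map $\pi:[0,1]\to\R^d$. The Euclidean norm is $|\cdot|$, the uniform norm on paths is $\|\cdot\|$, and $\mu_1$ is the volume of the unit ball in $\R^d$. All balls are closed.

\smallskip\noindent{\bf Modes and orbits:} A parameter $p\in\R^k$ records a mode and the quantities that it holds fixed, such as a grasp and the placements of the other objects. The instance is the set $X\subset\R^d\times\R^k$ of valid pairs $(q,p)$. The \emph{leaf} of $p$ is $X(p)=\{q:(q,p)\in X\}$. The connected components of the leaves are the \emph{orbits}.

\begin{assumption}[Subanalytic Constraints]\label{ass}
The set $X$ is compact and subanalytic.
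\end{assumption}

This covers sets cut out of a closed box by finitely many equations and non-strict inequalities that are analytic near the box, as well as their finite unions and projections. Leaves may have cusps, pinch points and parts of different dimensions. The start and goal are configurations $q_s\ne q_g$. After a translation and a scaling, all coordinates of $q_s$, $q_g$ and the points of $X$ lie in $[\frac14,\frac34]$.

\smallskip\noindent{\bf Transitions:} The robot may switch between two leaves at any common point. Restricted transitions with a constant positive cost fit this model when the leaves of each mode are disjoint. Place the modes at the vertices of a regular simplex in extra coordinates, and add a leaf $\{q\}\times(\text{edge})$ for each permitted, reversible transition $q$.

\smallskip\noindent{\bf TAMP paths:} A \emph{plan} is a path from $q_s$ to $q_g$ that is a finite concatenation of paths, each inside one leaf. Its cost is its arc length. Let $\cost^*_M$ be the infimal cost of plans that use at most $M$ leaves, and let $\cost^*=\inf_M\cost^*_M$.

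For a tuple $P=(p_1,\dots,p_M)\in\R^{kM}$, put
\[
A_0=\{q_s\},\qquad A_i=X(p_i)\quad(1\le i\le M),\qquad A_{M+1}=\{q_g\},\qquad U(P)=\bigcup_{i=0}^{M+1}A_i .
\]
Let $D(P)\in(0,\infty]$ be the length of a shortest path from $q_s$ to $q_g$ in $U(P)$. Constraint violation is measured by
\[
f(q,P)=\dist\big((q,P),Y\big)^2,\qquad Y=\{(q,P):q\in U(P)\}.
\]
The set $Y$ is closed, and $\sqrt f$ is $1$-Lipschitz.

\subsection{Asymptotic Optimality and Access to the Constraints}

\begin{definition}[Asymptotic Optimality]
Let $\cost_n$ be the cost of the best plan found in $n$ iterations, or $\infty$ if there is none. A planner is AO on an instance with $\cost^*<\infty$ if $\cost_n\to\cost^*$ almost surely.
\end{definition}

The infimum $\cost^*$ is over all plans, robust or not. The planner may ask for a nearest point of $X$, or of a leaf, to a given point, and it is told if the leaf is empty. A nearest point of $Y$ is obtained from $M$ such queries. Ties, and the subsequences below, are chosen by any fixed measurable rule.

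\subsection{Algorithmic Outline: Sketch, Restore, Connect}

Iteration $n$ of the planner uses fresh randomness and performs the following steps. If a step fails, the iteration ends.

\begin{enumerate}\itemsep0pt
\item Draw $M\ge1$ with probability $2^{-M}$, and draw $P$ uniformly from $[0,1]^{kM}$. Set $\delta=n^{-1/(2kM+2d)}$.
\item Compute a nearly feasible path $\pi=\sketch(P,\delta)$.
\item Compute corrected parameters $P'=\restore(\pi,P,4\delta^2)$.
\item Compute the plan $\roadmap(P',n)$, and keep it if it is the best so far.
\end{enumerate}

\noindent{\bf $\sketch(P,\delta)$:} Take as vertices $q_s$, $q_g$ and the grid points $q\in\delta^2\mathbb Z^d\cap[0,1]^d$ with $f(q,P)\le\delta^2$. Join vertices at distance at most $\delta$ by segments. Return a shortest path from $q_s$ to $q_g$, parametrized at constant speed. Along this path $f(\cdot,P)\le4\delta^2$.

\smallskip\noindent{\bf $\restore(\pi,P,R)$:} Repeat the following round, and return the limit of $P$ if it exists.
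\begin{itemize}\itemsep0pt
\item[(R1)] Choose $0=u_0<\dots<u_N=1$ so that each $\pi([u_{j-1},u_j])$ has diameter at most $R^2$. Let $q_j=\pi(u_j)$ and $z_j=(q_j,P)$. Let $g_j=(\xi_j,\zeta_j)\in\R^d\times\R^{kM}$ be $z_j$ minus a nearest point of $Y$, and let $f_j=|g_j|^2$. Write $\bar q,\bar\xi,\bar\zeta,\bar f$ for the piecewise-linear interpolants of these values in $u$.
\item[(R2)] Call $u$ \emph{active} if $\bar f(u)\ge R/2$. Choose $w\in\R^{kM}$ with $|w|\le1$ to maximize the concave function
\[
\sigma=\min\Big\{\tfrac14,\ \inf_{u\text{ active}}\big(|\bar\xi(u)|+\ip{\bar\zeta(u)}{w}\big)\Big\}.
\]
Fail if $\sigma<6R$.
\item[(R3)] Let $v=\bar\xi/\max(|\bar\xi|,R)$. Replace $(\pi,P,R)$ by $(\bar q-Rv,\ P-Rw,\ (1-\sigma)R)$.
\end{itemize}

\noindent{\bf $\steer(x,y)$:} This local planner joins $x\in A$ to $y\in B$, where $A$ and $B$ are compact. Fix a resolution $h>0$. While $s=|x-y|>8h$, replace simultaneously
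\[
x\ \text{ by a nearest point of $A$ to }\ x+\tfrac hs(y-x),\qquad
y\ \text{ by a nearest point of $B$ to }\ y+\tfrac hs(x-y).
\]
Each point moves by at most $2h$ per step. If the loop stops, the positions of $x$, followed by those of $y$ in reverse order, form a polygonal \emph{chain} with gaps at most $8h$. The call \emph{succeeds} if the loop stops for all $h$ and the chain lengths are bounded. By the Arzel\`a--Ascoli theorem, the chains then converge along some sequence $h\to0$ to a path in $A$ followed by a path in $B$. This limit is returned, and it obeys any common bound on the chain lengths. The point where the two parts meet is a transition.

\smallskip\noindent{\bf $\roadmap(P,n)$:} Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $[0,1]^d$. For each sample and each nonempty $A_i$, create a vertex $(i,x)$, where $x$ is a nearest point of $A_i$ to the sample. Call $\omega_l$ and $\omega_{l'}$ \emph{paired} if $|l-l'|=1$ or $|\omega_l-\omega_{l'}|\le r_n$, where
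\[
r_n=\gamma\Big(\frac{\log n}{n}\Big)^{1/d},\qquad \gamma>2\Big(1+\frac1d\Big)^{1/d}\mu_1^{-1/d}.
\]
This is the PRM$^*$ radius of the unit cube \cite{kf}. Call $\steer$ on any two vertices that come from paired samples, each point moving in its own set $A_i$. Every successful call gives an edge. The expected number of calls is $O(M^2n\log n)$. Return a shortest path from $(0,q_s)$ to $(M+1,q_g)$.

The pieces of this path in $A_0$ and $A_{M+1}$ are constant and can be deleted. Hence \emph{every returned path is an exactly feasible plan}.

\section{Summary of Previous Results: Subanalytic Sets}\label{sec:facts}

From here on $M$ is fixed. Constants $C,c>0$ and all exponents may depend on $X,q_s,q_g,M$ and $\gamma$, but not on $P$. The values of $C$ and $c$ may change from line to line.

\emph{Definable} means globally subanalytic. This class contains $X$ and all semialgebraic sets, and it is closed under first-order definitions. A \emph{definable family} is the family of fibers of one definable set or map. The following facts are used.

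\begin{itemize}
\item[(F1)] \emph{Tameness} \cite{vdd,vdm}. A point can be chosen definably from each nonempty member of a definable family. For a definable family of functions $[0,1]\to\R$, each member is continuous and monotone on the intervals left by deleting a bounded number of points. The domain of a definable function has a \emph{stratification} on whose strata the function is continuous. This is a finite partition into definable $C^2$ manifolds such that the frontier of each stratum in the domain is a union of strata of smaller dimension.

\item[(F2)] \emph{Power laws} \cite{vdd86,vdm}. For small $t>0$, a bounded definable function of $t$ is a convergent power series in $t^{1/m}$ for some integer $m\ge1$. It can be differentiated term by term. In a definable family of such functions, only finitely many leading exponents occur.

\item[(F3)] \emph{Quasi-convex pieces} \cite{kp}. A definable family of sets splits into finitely many definable families such that, in each member, any two points $x,y$ are joined by a path of length at most $C|x-y|$.
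\end{itemize}

Apply (F3) to $U(P)$ and take closures. This gives definable families of compact \emph{pieces} $B_1(P),\dots,B_K(P)$ with union $U(P)$. They keep the property in (F3), by the Arzel\`a--Ascoli theorem. Include $\{q_s\}$ and $\{q_g\}$ among the pieces.

Two points $x,y$ of a piece are thus connected in its intersection with the ball of radius $C|x-y|$ about $x$. They can be joined there by a member of one fixed definable family of paths, called \emph{bridges}. Indeed, by definable triviality and triangulation \cite{vdd}, these intersections are homeomorphic to finitely many finite complexes, definably in the parameters. In a finite complex, polygonal paths with boundedly many sides suffice.

\begin{itemize}
\item[(F4)] \emph{Last exit.} If $K$ closed sets cover a path $\pi$, then its parameter interval splits into at most $K$ intervals, each with both ends mapped into one of the sets.
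\end{itemize}

To see this, let $u$ be the current time, short of the end. Some set contains $\pi(u')$ for times $u'>u$ arbitrarily close to $u$, and so contains $\pi(u)$. Advance to the last time in that set, which is then never chosen again. By (F3) and (F4), there is a constant $L$ with $D(P)\le L-1$ whenever $D(P)<\infty$.

\section{New Arguments for Planning in Contact}

{\bf Summary of Arguments:} Lemma~\ref{lem:scale} assigns to each $P$ a scale $\kappa(P)$ below which the geometry of $U(P)$ obeys power laws. Lemma~\ref{lem:steer} shows that $\steer$ succeeds below this scale. Lemmas~\ref{lem:tame} and~\ref{lem:polygon} lead to Theorem~\ref{thm:stable}: leaves that contain a path uniformly close to a near-optimal path also contain a short one. Theorem~\ref{thm:roadmap} gives the rate of $\roadmap$ for fixed leaves. Section~\ref{sec:orbits} shows how the right leaves are found and proves the main theorem.

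\subsection{Steering near Singular Points}

A vector $\nu$ is \emph{normal} to a compact set $Z$ at $z$ if $z$ is a nearest point of $Z$ to $z+\lambda\nu$ for some $\lambda>0$. Then $\ip{\nu}{z'-z}\le|z'-z|^2/(2\lambda)$ for all $z'\in Z$. So $\nu$ is orthogonal to the velocity of every differentiable curve in $Z$ passing through $z$.

\begin{definition}[Smooth Points]
A point $x\in Z$ is \emph{$r$-smooth} if
$|\ip{\nu}{z'-z}|\le|\nu|\,|z'-z|^2/r$
for all $z,z'\in Z$ within $r$ of $x$ and all normals $\nu$ at $z$.
\end{definition}

The property persists when $r$ decreases. Points of $Z$ within $r/2$ of an $r$-smooth point are $r/2$-smooth. Hence the set $\operatorname{sing}Z$ of points that are not $r$-smooth for any $r>0$ is compact. It contains no point near which $Z$ is a $C^2$ manifold. For nonempty definable $Z$ it therefore lies in the frontiers of the strata, so it is nowhere dense in $Z$ and has smaller dimension. Put
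\[
Z_0=U(P),\qquad Z_{j+1}=\operatorname{sing}Z_j .
\]
These sets form definable families in $P$, and $Z_{d+1}=\emptyset$. Distances to the empty set are infinite.

\begin{lemma}[Scale of Regularity]\label{lem:scale}
There are $\theta\in(0,1)$, $a\ge1$ and a definable function $\kappa:\R^{kM}\to(0,\frac1{12}]$ such that the following hold whenever $0<t\le\kappa(P)$.
\begin{itemize}\itemsep0pt
\item[(a)] Let $x\in A_i$ and $y\in A_j$ satisfy $|x-y|=t$, and let $e=(x-y)/t$. For all normals $\nu$ to $A_i$ at $x$ and $\nu'$ to $A_j$ at $y$, the vector $(e+\nu,-e+\nu')$ has norm at least $t^{1-\theta}$.
\item[(b)] Every point of $A_i$ is within $t$ of a $t^a$-smooth point of $A_i$.
\item[(c)] Every point of $Z_j$ at distance at least $t$ from $Z_{j+1}$ is $t^a$-smooth in $Z_j$.
\item[(d)] If $\sqrt{f(q,P)}\le t^a$, then $\dist(q,U(P))\le t$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $P$ and $t$. By compactness, (b)--(d) hold with any small enough positive number in place of $t^a$. The supremum of the admissible numbers in $(0,1]$ is a positive definable function of $(P,t)$. Take $a\ge1$ larger than its finitely many leading exponents in $t$. Then, for each $P$, (b)--(d) hold for all small $t$.

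For (a), let $m(P,t)$ be the infimum of the norms in question, capped at $1$. Fix $P$. Either $m=1$ for all small $t$, or $m<1$ for all small $t$. In the second case choose $i,j,x,y,\nu,\nu'$ definably in $t$, with norm at most $m+t$. The indices are constant for small $t$. Since $x$ and $y$ are bounded, (F2) gives $|\dot x|+|\dot y|=O(t^{\theta_0-1})$ for some $\theta_0>0$. Here $\theta_0$ and the implied constant may depend on $P$. Differentiating $|x-y|=t$ and using orthogonality gives
\[
1=\ip{e}{\dot x-\dot y}=\ip{e+\nu}{\dot x}+\ip{-e+\nu'}{\dot y}\le(m+t)\,O(t^{\theta_0-1}).
\]
In both cases $m(P,\cdot)$ is positive near $0$, with leading exponent below $1$. Choose $1-\theta\in(0,1)$ larger than the finitely many such exponents.

Finally, let $\kappa(P)$ be half the supremum of the $t_0\le\frac16$ for which (a)--(d) hold on $(0,t_0]$.
\end{proof}

The function $\kappa$ need not be bounded below. Since $\kappa\le\frac1{12}$, constant factors can be absorbed into powers of any $\eps\le\kappa(P)$. This is done below without comment.

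\begin{lemma}[Steering without Clearance]\label{lem:steer}
Let $s_0=|x-y|$. In each of the following cases $\steer(x,y)$ succeeds.
\begin{itemize}\itemsep0pt
\item[(i)] If $A=A_i$, $B=A_j$ and $s_0\le\kappa(P)$, then each chain has length at most $Cs_0^\theta$ and takes at most $32h^{-2}+1$ steps.
\item[(ii)] If $A=B$ is any compact set, $x$ is $r$-smooth in it and $s_0\le r/4$, then each chain has length at most $(1+8s_0/r)s_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider one step from $z=(x,y)$ to $z^+=z+\Delta$, with gaps $s$ and $s^+$. Put $\tau=h/s<\frac18$.

(i) The function $\Phi(z)=s^2/2$ has the $2$-Lipschitz gradient $(x-y,y-x)$. The point $z^+$ is a nearest point of $A\times B$ to $z-\tau\nabla\Phi(z)$. Comparing it with $z$ gives $\ip{\nabla\Phi(z)}{\Delta}\le-|\Delta|^2/(2\tau)$. Hence $\Phi(z)-\Phi(z^+)\ge|\Delta|^2/(4\tau)$, and so
\[
s-s^+\ge|\Delta|^2/(4h).
\]
Also $s^+\ge s-4h\ge s/2$. The two components of $-\nabla\Phi(z)-\Delta/\tau$ are normals at $x^+$ and $y^+$. Lemma~\ref{lem:scale}(a), multiplied by $s^+$, gives
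\[
(s^+)^{2-\theta}\le|\nabla\Phi(z^+)-\nabla\Phi(z)-\Delta/\tau|\le2|\Delta|/\tau .
\]
Thus $|\Delta|\ge hs^{1-\theta}/8$, and
\[
s-s^+\ \ge\ |\Delta|\,s^{1-\theta}/32\ \ge\ hs^2/256 .
\]
By concavity of $s^\theta$, the first inequality gives $|\Delta|\le\frac{32}{\theta}\big(s^\theta-(s^+)^\theta\big)$. This telescopes, and the final gap is at most $s_0\le s_0^\theta$. The second inequality shows that $1/s$ grows by at least $h/256$ per step, which bounds the number of steps.

(ii) Put $\lambda=2s_0/r\le\frac12$. The vector $\nu=(1-\tau)(x-x^+)+\tau(y-x^+)$ is normal at $x^+$. Moreover $|x-x^+|\le2\tau s$ and $|y-x^+|\le s$. Suppose that $s\le s_0$ and that $x,y,x^+,y^+$ are within $r$ of the initial $x$. Taking the inner product of $\nu$ with its defining expression gives
\[
|\nu|\le(4\tau^2+\tau)s^2/r\le\lambda h .
\]
The same holds for $y$. So the step moves the points by at most $2h(1+\lambda)$ in total, and it reduces the gap by at least $2h(1-\lambda)\ge h$. The ratio of these amounts is at most $1+4\lambda\le3$. It follows that the points of a step starting at gap $s$ are within $s_0+3(s_0-s)+2h\le r$ of the initial $x$. So the supposition holds throughout, by induction. The loop stops, and the chain has length at most $(1+4\lambda)s_0$.
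\end{proof}

\subsection{Stability of the Optimal Cost}

A map $\chi:[0,1]\to\R^d$, possibly discontinuous, \emph{tracks} a segment $[e,e']$ \emph{within} $\eta$ if
\[
|\chi(u)-e-\varphi(u)(e'-e)|\le\eta\quad\text{for all }u,
\]
for some nondecreasing $\varphi:[0,1]\to[0,1]$.

\begin{lemma}[Paths near a Segment]\label{lem:tame}
\leavevmode
\begin{itemize}\itemsep0pt
\item[(i)] For each definable family of maps $[0,1]\to\R^d$ there is $C$ such that any member that tracks $[e,e']$ within $\eta$ has total variation at most $|e-e'|+C\eta$.
\item[(ii)] There is a definable family $\mathcal F$ of paths with the following property, for all $P$. Let $\pi$ be a path in $U(P)$ with $\|\pi-\ell\|\le\eta$, where $\ell(u)=e+u(e'-e)$. Then some member of $\mathcal F$ joins $\pi(0)$ to $\pi(1)$ in $U(P)$ and tracks $[e,e']$ within $C\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use an orthonormal frame whose first axis points along the segment, and regard the frame as a further parameter. By (F1), the variation of each coordinate is the sum of the absolute values of boundedly many increments, jumps included. For a transverse coordinate, each increment has size at most $2\eta$. For the first coordinate, each increment is at least $-2\eta$, and the signed sum is at most $|e-e'|+2\eta$. Adding over the coordinates proves the claim.

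(ii) For each piece $B$, the set $\{u:\dist(\ell(u),B)\le\eta\}$ is a union of boundedly many closed intervals. Cut $[0,1]$ at all their endpoints. On a resulting closed interval $I$, call $B$ \emph{near} if $\dist(\ell(u),B)\le\eta$ throughout $I$. Every piece that $\pi$ visits in the interior of $I$ is near. Pieces are closed, so the near pieces cover $\pi(I)$. By (F4), cut $I$ into at most $K$ intervals $[u,u']$ with $\pi(u)$ and $\pi(u')$ in one near piece $B$.

On $(u,u')$, follow a definable choice of a point of $B$ nearest to $\ell(\cdot)$. This curve stays within $\eta$ of $\ell$ and has boundedly many discontinuities. At each of them, join the two one-sided limits by a bridge in $B$. Join the two ends to $\pi(u)$ and $\pi(u')$ in the same way. Each bridge joins two points within $\eta$ of one point of $\ell$, so it stays within $C\eta$ of that point. The result tracks the segment within $C\eta$. It is a concatenation of boundedly many arcs from fixed definable families, and all such concatenations form the family $\mathcal F$.
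\end{proof}

Arc length is not a definable function in general, so (F2) does not directly give a rate for it. The next lemma supplies one.

\begin{lemma}[Few Chords Capture the Length]\label{lem:polygon}
There is $b_0\ge1$ such that the following holds for $0<\eps\le\kappa(P)$. Every path from $q_s$ to $q_g$ that has length at most $L$ and stays within $\eps^{b_0}$ of $U(P)$ has an inscribed polygon, with the same endpoints and at most $\eps^{-b_0}$ sides, of length at least $D(P)-C\eps$.
\end{lemma}

\begin{proof}
Set $t_{d+1}=\eps$. For $j=d,\dots,0$, set
\[
\rho_j=(t_{j+1}/2)^a,\qquad \lambda_j=\eps\rho_j,\qquad t_j=\lambda_j^{2/\theta}.
\]
Then $t_j\le\lambda_j^2$ and $\lambda_j\le t_{j+1}/24$. All these numbers are bounded below by a fixed power of $\eps$. Take $b_0$ so large that $\eps^{b_0}\le t_0$.

The path is divided into \emph{hops} in stages $j=d,\dots,0$. The arcs entering stage $j$ are at distance at least $t_{j+1}$ from $Z_{j+1}$. The whole path enters stage $d$, since $Z_{d+1}$ is empty. Cut the entering arcs into subarcs of length at most $\lambda_j$. If a subarc comes within $t_j$ of $Z_j$, its part between the first and last such times is a hop of level $j$. The remaining nondegenerate parts, at most two per subarc, enter the next stage. Nothing remains after stage $0$. By induction the number of subarcs at stage $j$ is at most $C/\lambda_j$. The chords of the hops therefore form an inscribed polygon with at most $C/\lambda_0$ sides. Enlarge $b_0$ so that this is at most $\eps^{-b_0}$.

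For a hop of level $j$ with ends $e,e'$, choose \emph{anchors} $x,x'\in Z_j$ within $t_j$ of them. Then $\dist(x,Z_{j+1})\ge t_{j+1}/2$, so $x$ is $\rho_j$-smooth in $Z_j$ by Lemma~\ref{lem:scale}(c). Also $|x-x'|\le3\eps\rho_j\le\rho_j/4$. Lemma~\ref{lem:steer}(ii) joins the anchors in $Z_j$ by a path of length at most $(1+24\eps)(|e-e'|+2t_j)$.

Where two hops meet, their anchors are within $2t_j$ of each other, where $j$ is the larger level. Lemma~\ref{lem:steer}(i) joins them in $U(P)$ with length at most $Ct_j^\theta=C\lambda_j^2$. The first and last anchors are joined to $q_s$ and $q_g$ likewise. Each hop is charged for at most two such joins. Hence
\[
D(P)\le(1+24\eps)\sum_{\text{hops}}|e-e'|+C\sum_{j=0}^d\lambda_j\le\sum_{\text{hops}}|e-e'|+C\eps .\qedhere
\]
\end{proof}

\begin{theorem}[Uniform Closeness Controls Cost]\label{thm:stable}
Put $b_1=b_0+1$. Let $D(P)<\infty$ and $0<\eps\le\kappa(P)$. Let $\pi$ be a constant-speed path from $q_s$ to $q_g$ that has length at most $D(P)+\eps$ and stays within $\eps^{b_1}$ of $U(P)$. Suppose that some $U(P')$ contains a path $\pi'$ from $q_s$ to $q_g$ with $\|\pi'-\pi\|\le\eps^{b_1}$. Then
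\[
D(P')\le D(P)+C\sqrt\eps .
\]
More precisely, $q_s$ is joined to $q_g$ in $U(P')$ by $N\le\eps^{-b_0}$ consecutive members of $\mathcal F$. They track segments of total length at most $D(P)+\eps$, within distances whose sum is at most $C\sqrt\eps$.
\end{theorem}

\begin{proof}
Inscribe in $\pi$ the polygon of Lemma~\ref{lem:polygon}. Let its sides have lengths $l_j$, and let the corresponding arcs have lengths $L_j$. Then $\sum_j(L_j-l_j)\le C\eps$. Let $x$ be the point at fraction $u$ of arc $j$, whose ends are $e,e'$. Since $|x-e|\le uL_j$ and $|x-e'|\le(1-u)L_j$,
\begin{align*}
|x-(1-u)e-ue'|^2&=(1-u)|x-e|^2+u|x-e'|^2-u(1-u)l_j^2\\
&\le u(1-u)(L_j^2-l_j^2)\ \le\ L_j(L_j-l_j).
\end{align*}
So the corresponding part of $\pi'$ is uniformly within $\eta_j=\sqrt{L_j(L_j-l_j)}+\eps^{b_1}$ of side $j$. By the Cauchy--Schwarz inequality, $\sum_j\eta_j\le\sqrt{CL\eps}+\eps\le C\sqrt\eps$. Apply Lemma~\ref{lem:tame}(ii) to each part of $\pi'$, and bound the resulting lengths by Lemma~\ref{lem:tame}(i).
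\end{proof}

\noindent{\bf Note:} The path $\pi'$ need not have finite length, and nothing is assumed about $\kappa(P')$.

\subsection{Roadmaps on Fixed Leaves}

\begin{theorem}[Convergence Rate on Singular Sets]\label{thm:roadmap}
There is $b_2$ such that the following holds. If $D(P)<\infty$, $0<\eps\le\kappa(P)$ and $n\ge\eps^{-b_2}$, then with probability at least $1-Cn^{-1/d}$, $\roadmap(P,n)$ returns a plan of cost at most $D(P)+C\sqrt\eps$.
\end{theorem}

\begin{proof}
\emph{Waypoints.} Apply Theorem~\ref{thm:stable} with $P'=P$ and with $\pi=\pi'$ a shortest path. Set $t=\eps^{b_1/\theta}$, so that $Nt^\theta\le\eps$ and $3t\le\kappa(P)$. By Lemma~\ref{lem:scale}(b), assign definably to each point of $U(P)$ an index $i$ and a $t^a$-smooth point of $A_i$ within $t$ of it. Compose the $N$ members of $\mathcal F$ with this assignment. The composite maps belong to a fixed definable family, with $P$ and $t$ among its parameters. Their tracking distances are larger by at most $t$.

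By (F1), the composite maps break into at most $CN$ continuous arcs, each with a constant index. Close each arc by its one-sided limits. By Lemma~\ref{lem:tame}(i), the total length is at most $D(P)+C\sqrt\eps$. All points of an arc are $\rho$-smooth in its set $A_i$, where $\rho=t^a/2$. Add the one-point arcs $q_s\in A_0$ and $q_g\in A_{M+1}$ at the two ends. Each arc now ends within $2t$ of the start of the next.

Place waypoints $w_0=q_s,\dots,w_J=q_g$ along the arcs, including all their ends, at spacing at most $\eps\rho/2$. This can be done with $J\le C/(\eps\rho)+CN$. Let $i_j$ be the index of $w_j$, and set $\delta=\eps\rho/(100J)$. Both $\delta$ and $1/J$ are bounded below by fixed powers of $\eps$. Choose $b_2$ so that
\[
J\le n,\qquad \delta^{2d}\ge n^{-1/2},\qquad r_n\le\delta .
\]

\emph{Two likely events.} Fix $c_0<c_1<\frac12$ with $\mu_1(c_0\gamma)^d\ge1+1/d$. Let $E_1$ be the event that every point of $[\frac18,\frac78]^d$ is within $c_1r_n$ of a sample. This cube has a $(c_1-c_0)r_n$-net of $O(n)$ points. A ball of radius $c_0r_n$ about a net point is empty with probability at most $n^{-1-1/d}$. So $E_1$ fails with probability $O(n^{-1/d})$.

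Let $E_2$ be the event that for each $j<J$ there is an odd $l<n$ with $|\omega_l-w_j|\le\delta$ and $|\omega_{l+1}-w_{j+1}|\le\delta$. Different odd $l$ give independent trials. So $E_2$ fails with probability at most $J\exp(-c\delta^{2d}n)\le ne^{-c\sqrt n}$. Assume that both events occur.

\emph{Edges between waypoints.} For each $j<J$, the paired samples given by $E_2$ yield vertices $y_j\in A_{i_j}$ and $x_{j+1}\in A_{i_{j+1}}$. They are within $2\delta$ of $w_j$ and $w_{j+1}$, respectively. Suppose that the two waypoints are on one arc. Then $y_j$ is $\rho/2$-smooth and $|y_j-x_{j+1}|\le\eps\rho\le\rho/8$. Lemma~\ref{lem:steer}(ii) gives an edge of length at most $(1+16\eps)(|w_j-w_{j+1}|+4\delta)$. In the other cases, of which there are at most $CN$, the vertices are within $3t$. Lemma~\ref{lem:steer}(i) then gives an edge of length at most $Ct^\theta$.

\emph{Edges around a waypoint.} It remains to join $x_j$ to $y_j$ for $0<j<J$. Their samples are within $\delta$ of $w_j$. Subdivide the segment between these samples at spacing at most $(1-2c_1)r_n$, and use $E_1$ at the interior division points. This gives a sequence of at most $C\delta/r_n$ samples, all within $2\delta$ of $w_j$, with consecutive ones within $r_n$.

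Let $\omega,\omega'$ be consecutive in the sequence, with vertices $x,x'\in A_{i_j}$. These vertices are within $4\delta$ of $w_j$. The normals $\omega-x$ and $\omega'-x'$ have length at most $2\delta\le\rho/4$. Since $w_j$ is $\rho$-smooth,
\begin{align*}
|x-x'|^2&=\ip{\omega-\omega'}{x-x'}-\ip{\omega-x}{x-x'}+\ip{\omega'-x'}{x-x'}\\
&\le r_n|x-x'|+\tfrac12|x-x'|^2 .
\end{align*}
Thus $|x-x'|\le2r_n\le\rho/8$, and Lemma~\ref{lem:steer}(ii) gives an edge of length at most $6r_n$. So $x_j$ is joined to $y_j$ at cost at most $C\delta$.

The resulting path from $y_0=q_s$ to $x_J=q_g$ costs at most
\[
(1+16\eps)\big(D(P)+C\sqrt\eps\big)+CNt^\theta+CJ\delta\le D(P)+C\sqrt\eps .\qedhere
\]
\end{proof}

\noindent{\bf Implication:} With one leaf, this is a polynomial convergence rate for motion planning in any compact subanalytic set. With finitely many given leaves, it covers multi-modal planning, and $\steer$ finds the transitions. The proof uses only the bounds of Lemma~\ref{lem:steer}, which hold for every $h$. So the theorem also holds at finite resolution. With $O(h^{-2})$ queries per call, the roadmap returns a chain of valid configurations with gaps at most $8h$ and the same length bound. The number of samples does not depend on $h$.

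\section{Model for Reaching the Right Orbits}\label{sec:orbits}

As \eqref{eq:example} shows, the tuples $P$ with $D(P)<\infty$ may form a null set. This set is defined by a connectivity condition, so the planner cannot query it. This section shows that $\restore$ reaches it by local steps.

\subsection{Restoring Feasibility}

The violation of a path is a maximum over a continuum of times. The key observation is that any obstruction to reducing it involves only boundedly many of them. It is then a definable object, however complicated the path is.

\begin{lemma}[\L ojasiewicz Inequality for Paths]\label{lem:slope}
There are $\beta\in(0,1)$ and $R_0>0$ such that the following holds. Let $0<R\le R_0$ and $P\in[-1,2]^{kM}$, and let $\pi$ be any path with $f(\pi(u),P)\le R$ for all $u$. Then the value computed in (R2) satisfies $\sigma\ge R^{1-\beta}$.
\end{lemma}

\begin{proof}
Take $R_0\le\frac1{100}$. The case $\sigma=\frac14$ is handled by making $R_0$ small, so assume $\sigma<\frac14$. Let $G\subset\R^{1+kM}$ be the nonempty compact set of pairs $(|\bar\xi(u)|,\bar\zeta(u))$ with $u$ active. By the minimax theorem,
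\[
\sigma=\max_{|w|\le1}\ \min_{(s,\zeta)\in\operatorname{conv}G}\big(s+\ip{\zeta}{w}\big)=\min_{(s,\zeta)\in\operatorname{conv}G}\big(s+|\zeta|\big).
\]
By Carath\'eodory's theorem, the minimum is attained at a convex combination of the pairs of $m=kM+2$ active times. Each such time lies between two consecutive nodes of (R1). Relabel these nodes $z_{li}=(q_{li},P)$, with $1\le l\le m$ and $i\in\{0,1\}$, and their vectors $g_{li}=(\xi_{li},\zeta_{li})$. Multiplying the convex weights by the interpolation weights gives $\lambda_{li}\ge0$ with sum $1$, such that $\sigma$ equals
\[
V=\sum_{l}|\lambda_{l0}\xi_{l0}+\lambda_{l1}\xi_{l1}|+\Big|\sum_{l,i}\lambda_{li}\zeta_{li}\Big| .
\]
One node of each pair has $f\ge R/2$, and $\sqrt f$ is $1$-Lipschitz. Therefore
\begin{equation}\label{eq:witness}
|q_{l0}-q_{l1}|\le R^2,\qquad \tfrac14R\le f(z_{li})\le R,\qquad z_{li}-g_{li}\text{ is a nearest point of $Y$ to }z_{li}.
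\end{equation}

Call any tuple $(P,q_{li},g_{li},\lambda_{li})$ a \emph{witness at level $R$} if $P\in[-1,2]^{kM}$, the weights are nonnegative with sum $1$, and \eqref{eq:witness} holds. Witnesses form a bounded definable family, which no longer refers to a path. Let $V_*(R)$ be the infimum of $V$ over the witnesses at level $R$, capped at $1$. It suffices to prove that $V_*(R)\ge cR^{1-\beta_0}$ for some $\beta_0\in(0,1]$ and all small $R$. One can then take $\beta=\beta_0/2$.

If $V_*=1$ for all small $R$, this is clear. Otherwise $V_*<1$ for all small $R$, and one can choose witnesses definably in $R$ with $V\le V_*+R$. Let a dot denote $d/dR$. By (F2) and \eqref{eq:witness}, there is $\beta_0\in(0,1]$ such that, for small $R$,
\[
|\dot z_{li}|\le CR^{\beta_0-1},\qquad |\dot q_{l0}-\dot q_{l1}|\le CR,\qquad \frac{d}{dR}f(z_{li})\ge\frac15 .
\]
Fix $R$, and let $y=z_{li}(R)-g_{li}(R)\in Y$. The function $R'\mapsto|z_{li}(R')-y|^2$ is at least $f(z_{li}(R'))$, with equality at $R'=R$. So the two derivatives agree there, which gives $\frac d{dR}f(z_{li})=2\ip{g_{li}}{\dot z_{li}}$. Averaging with the weights,
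\begin{align*}
\frac1{10}&\le\sum_l\ip{\lambda_{l0}\xi_{l0}+\lambda_{l1}\xi_{l1}}{\dot q_{l0}}+\Big\langle\sum_{l,i}\lambda_{li}\zeta_{li},\dot P\Big\rangle+\sum_l\lambda_{l1}\ip{\xi_{l1}}{\dot q_{l1}-\dot q_{l0}}\\
&\le C(V_*+R)R^{\beta_0-1}+CR .
\end{align*}
The required bound on $V_*$ follows.
\end{proof}

\begin{theorem}[Exact Repair by Local Descent]\label{thm:restore}
There is $R_1>0$ such that the following holds. Let $0<R\le R_1$ and $P\in[0,1]^{kM}$, and let $\pi$ be any path from $q_s$ to $q_g$ with $f(\pi(u),P)\le R$ for all $u$. Then $\restore(\pi,P,R)$ does not fail. Its iterates converge to a tuple $P'$ and, uniformly, to a path $\pi'$ from $q_s$ to $q_g$ in $U(P')$, with
\[
\|\pi'-\pi\|+|P'-P|\le3R^\beta/\beta .
\]
After $j\ge1$ rounds, $f$ is at most $1/(6j)$ along the current path.
\end{theorem}

\begin{proof}
Take $R_1\le\min(R_0,\frac1{100})$ with $R_1^\beta\le\beta/6$. Consider a round in which $f\le R\le R_1$ along the path and $P\in[-1,2]^{kM}$. By Lemma~\ref{lem:slope}, $\sigma\ge R^{1-\beta}\ge6R$, so the round does not fail.

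Fix $u$, and let $z^+=(\bar q(u)-Rv(u),P-Rw)$. Let $z_j$ be either end node of the interval containing $u$. Then $z^+-z_j$ differs from $-R(v(u),w)$ by at most $R^2$. Also $|v|,|w|\le1$ and $|g_j|\le\sqrt R$. Since $z_j-g_j\in Y$,
\[
f(z^+)\le|g_j+z^+-z_j|^2\le f_j-2R\big(\ip{\xi_j}{v(u)}+\ip{\zeta_j}{w}\big)+4R^2 .
\]
Averaging over the two end nodes with the interpolation weights of $u$ gives
\[
f(z^+)\le\bar f(u)-2R\big(\ip{\bar\xi(u)}{v(u)}+\ip{\bar\zeta(u)}{w}\big)+4R^2 .
\]
By the choice of $v$, $\ip{\bar\xi}{v}\ge\max(|\bar\xi|-R,0)$. If $u$ is active, the right side is therefore at most $R-2R\sigma+6R^2\le(1-\sigma)R$. If $u$ is not active, it is at most $R/2+2R^{3/2}+4R^2\le\frac34R\le(1-\sigma)R$. So the new level $R^+=(1-\sigma)R$ bounds $f$ along the new path. That path is continuous. Its ends do not move, because $g_0=g_N=0$.

The round moves $\pi$ by at most $R+R^2$ and $P$ by at most $R$. Since $R-R^+\ge R^{2-\beta}$, the total movement is at most
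\[
3R\le3R^{\beta-1}(R-R^+)\le\tfrac3\beta\big(R^\beta-(R^+)^\beta\big).
\]
This telescopes to the stated bound, which is at most $\frac12$. In particular $P$ stays in $[-1,2]^{kM}$, so the argument applies to every round and the iterates converge. Finally, $1/R^+-1/R\ge\sigma/R\ge6$. So the level after $j$ rounds is at most $1/(6j)$, and $f(\pi'(u),P')=0$ for all $u$.
\end{proof}

\subsection{Sampling Near-Optimal Leaves}

Call $P'$ the \emph{output for} $(P,\delta)$ if it is the result of steps 2 and 3 of the planner.

\begin{lemma}[Capture]\label{lem:capture}
There is $b_3\ge1$ such that the following holds. Let $D(P_0)<\infty$, $0<\eps\le\kappa(P_0)$ and $0<\delta\le\eps^{b_3}$. Let $P\in[0,1]^{kM}$ be within $\delta/2$ of $P_0$. Then the output $P'$ for $(P,\delta)$ exists, and $|P'-P_0|\le\eps$. The sketch $\pi$ has length at most $D(P_0)+\eps$ and stays within $\eps^{b_1}$ of $U(P_0)$. The restored path satisfies $\|\pi'-\pi\|\le\eps^{b_1}/2$. Consequently $D(P')\le D(P_0)+C\sqrt\eps$.
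\end{lemma}

\begin{proof}
Mark $O(1/\delta)$ points at spacing at most $\delta/2$ along a shortest path in $U(P_0)$. Round the interior ones to the grid. For large $b_3$, each moves by at most $\sqrt d\,\delta^2\le\delta/4$. The rounded points satisfy $\sqrt{f(\cdot,P)}\le\delta$, and consecutive ones are within $\delta$. So the sketch exists and has length at most $D(P_0)+C\delta$.

Along the sketch $\sqrt{f(\cdot,P_0)}\le3\delta$. If $3\delta\le\eps^{ab_1}$, Lemma~\ref{lem:scale}(d) puts it within $\eps^{b_1}$ of $U(P_0)$. By Theorem~\ref{thm:restore}, restoration moves $\pi$ and $P$ by at most $C\delta^{2\beta}$. All the stated bounds follow for large $b_3$. The last claim is Theorem~\ref{thm:stable}.
\end{proof}

One obstacle to a rate remains. The output $P'$ could have a very small $\kappa(P')$, and then Theorem~\ref{thm:roadmap} would need too many samples. The next lemma finds a near-optimal center $P_0$ around which this does not happen. The center is used only in the analysis.

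\begin{lemma}[A Well-Conditioned Center]\label{lem:center}
Let $\cost^*_M<\infty$. There is $b_4\ge1$ such that for all small $\eps>0$ there is $P_0$ with the following properties. The ball of radius $\eps^{b_4}$ about $P_0$ lies in $[0,1]^{kM}$. Whenever $0<\delta\le\eps^{b_4}$ and $|P-P_0|\le\delta/2$, the output $P'$ for $(P,\delta)$ exists and satisfies
\[
D(P')\le\cost^*_M+C\sqrt\eps,\qquad \kappa(P')\ge\eps^{b_4}.
\]
\end{lemma}

\begin{proof}
Stratify $\Omega=(0,1)^{kM}$ so that $\kappa$ is continuous on each stratum. Let $S(P)$ be the stratum of $P$. Let $Q(P)$ be half the supremum of the $r\le1$ for which the ball of radius $r$ about $P$ has three properties:
\begin{itemize}\itemsep0pt
\item it lies in $\Omega$;
\item every stratum other than $S(P)$ that meets it has larger dimension than $S(P)$;
\item $\kappa\ge r$ on its intersection with $S(P)$.
\end{itemize}
The function $Q$ is definable and at most $\kappa$. It is positive, by continuity and the frontier condition.

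Let $H(P',P'')$ be the largest, over all $l$ and $l'$, of the Hausdorff distances between $B_l(P')\cap B_{l'}(P')$ and $B_l(P'')\cap B_{l'}(P'')$. These distances are capped at $1$, and the empty set is at distance $1$ from every nonempty set. Then $H$ is a definable pseudometric.

\smallskip\emph{Claim 1. If $H(P',P'')\le t$ with $0<t<1$, then every path $\pi'$ from $q_s$ to $q_g$ in $U(P')$ is uniformly within $Ct$ of a path from $q_s$ to $q_g$ in $U(P'')$.}

Cut $\pi'$ into finitely many arcs of diameter at most $t$. By (F4), cut further so that both ends of each arc lie in one piece. Each cut point lies in the pieces of its two adjacent arcs. At the start and the goal, use the singleton as one of the two pieces. Move each cut point by at most $t$ into the corresponding intersection for $P''$. The ends do not move. Consecutive new points lie in one piece and are within $3t$, so (F3) joins them by a path of length at most $Ct$. This proves the claim.

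\smallskip\emph{Claim 2. There is $a_1\ge1$ such that for all small $t$ and all $P'\in\Omega$, some $P''\in S(P')$ has $H(P',P'')\le t$ and $Q(P'')\ge t^{a_1}$.}

The compact subsets of a cube are totally bounded in the Hausdorff distance. So each stratum $S$ contains a finite $t$-net for $H$. Hence the definable function
\[
t\mapsto\inf_{P'\in S}\ \sup\{Q(P''):P''\in S,\ H(P',P'')\le t\}
\]
is positive. By (F2), it exceeds a power of $t$ for small $t$. There are finitely many strata, which proves the claim.

\smallskip\emph{The search.} Take plans with at most $M$ leaves whose costs tend to $\cost^*_M$. Repeating a leaf if needed, their tuples lie in $[\frac14,\frac34]^{kM}$. Since $Y$ is closed, the Arzel\`a--Ascoli theorem gives a limit tuple $P_1\in\Omega$ with $D(P_1)\le\cost^*_M$. Put $\eps_1=\eps$, which may be assumed to be at most $Q(P_1)$.

Suppose that $P_j\in\Omega$ and $\eps_j\le\min(\eps,Q(P_j))$ are given, with $D(P_j)<\infty$. Consider the outputs $P'$ for all $(P,\delta)$ with $\delta\le\eps_j^{b_3}$ and $|P-P_j|\le\delta/2$. By Lemma~\ref{lem:capture}, they exist, lie within $Q(P_j)$ of $P_j$, and satisfy $D(P')\le D(P_j)+C\sqrt\eps$. If they all lie in $S(P_j)$, then they all have $\kappa(P')\ge\eps_j$. In that case stop, with $P_0=P_j$.

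Otherwise some output $P'$ lies in a stratum of larger dimension. Put $t=\eps_j^{b_1+1}$ and $\eps_{j+1}=t^{a_1}$. Let $P_{j+1}\in S(P')$ be given by Claim~2, so that $Q(P_{j+1})\ge\eps_{j+1}$. Let $\pi$ be the sketch that produced $P'$. By Lemma~\ref{lem:capture} and Claim~1, $U(P_{j+1})$ contains a path from $q_s$ to $q_g$ whose uniform distance from $\pi$ is at most $\eps_j^{b_1}/2+Ct\le\eps_j^{b_1}$. Theorem~\ref{thm:stable}, applied at $P_j$, gives $D(P_{j+1})\le D(P_j)+C\sqrt\eps$.

The dimension of $S(P_j)$ increases at each step, so the search stops after at most $kM$ steps. The total loss in cost is at most $C\sqrt\eps$. The final $\eps_j^{b_3}$ is at least $\eps^{b_4}$ for a fixed $b_4$.
\end{proof}

\begin{theorem}[Asymptotically Optimal Task and Motion Planning]\label{thm:main}
Let the instance satisfy Assumption~\ref{ass}. Run the planner of Section~2.2, with nearest-point queries and with $\steer$ and $\restore$ taken to their limits. Then every returned plan is exactly feasible. For every $M$ with $\cost^*_M<\infty$, there are $\alpha,c>0$, depending on the instance, $M$ and $\gamma$, such that
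\[
\Pr\big(\cost_n>\cost^*_M+n^{-\alpha}\big)\le e^{-c\sqrt n}\qquad\text{for all large }n .
\]
In particular, if any plan exists, then $\cost_n\to\cost^*$ almost surely.
\end{theorem}

\begin{proof}
Feasibility was noted in Section~2.2. Fix $M$, let $\eps=n^{-3\alpha}$, and write $\delta_m=m^{-1/(2kM+2d)}$. Choose $\alpha>0$ so small that, for large $n$ and all $m\in[n/2,n]$,
\[
\delta_m\le\eps^{b_4}\qquad\text{and}\qquad m\ge\eps^{-b_2b_4}.
\]
Let $P_0$ be given by Lemma~\ref{lem:center}. Iteration $m$ draws this $M$, and a tuple within $\delta_m/2$ of $P_0$, with probability at least $c\,\delta_m^{kM}\ge c\,n^{-1/2}$. Its output then has $D(P')\le\cost^*_M+C\sqrt\eps$ and $\kappa(P')\ge\eps^{b_4}$.

The roadmap samples are independent of $P'$. Apply Theorem~\ref{thm:roadmap} with $\eps^{b_4}$ in place of $\eps$. For large $n$, with conditional probability at least $\frac12$, the iteration returns a plan of cost at most
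\[
\cost^*_M+C\sqrt\eps\le\cost^*_M+n^{-\alpha}.
\]
The iterations are independent. So all those in $[n/2,n]$ miss this bound with probability at most $(1-c\,n^{-1/2})^{n/2}$, which proves the estimate.

By the Borel--Cantelli lemma, $\limsup_n\cost_n\le\cost^*_M$ almost surely. This holds for all $M$ simultaneously, and $\cost_n\ge\cost^*$ always. Hence $\cost_n\to\cost^*$ almost surely.
\end{proof}

\noindent{\bf Implication:} If an optimal plan exists, then $\cost^*=\cost^*_M$ for some $M$, and almost surely $\cost_n\le\cost^*+n^{-\alpha}$ for all large $n$. If approaching $\cost^*$ requires ever more leaves, the theorem gives convergence to $\cost^*$ but no rate for it.

\section{Discussion}

Clearance, cone conditions and robust transitions are properties of an unknown solution, and they are hard to check in advance. Assumption~\ref{ass} can be read off the description of the problem. This work shows that it is enough for AO, for a planner that can project onto the constraints and descend along them. Strata, pieces and exponents appear only in the proofs.

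The result has limits. The exponent $\alpha$ is not explicit, and the proof makes it very small. The rate counts iterations with idealized local routines, so it is not a bound on running time. Lemma~\ref{lem:steer} and Theorem~\ref{thm:restore} bound the number of steps of each routine at a given resolution. However, the number of nodes per round of $\restore$ is not bounded here, and the full planner is not analyzed at finite precision. Nearest-point queries can also be expensive, although the proofs rely on them only for points close to the set being queried. Finally, the model is holonomic and reversible, so it excludes dynamics and pushing.

Two questions follow. One is whether a repair routine can control the length of its own path, which would make the final roadmap unnecessary. The other is whether the exponent can be bounded in terms of $d$, $k$ and $M$ alone, independently of the singularities of the instance.

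\end{document}
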